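# When the Nuclear Norm Beats √T: Minimax Rates for Online Multi-Task Learning with Exp-Concave Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-task algorithms often couple their tasks through the nuclear norm. Their worst-case regret is nevertheless of order $\sqrt T$ per task, which uncoupled learners also achieve. We determine when the coupling improves this rate. Suppose that $m$ tasks receive $T$ losses each on average, that at most $b$ tasks act at once, and that the comparator has columns in the unit ball and nuclear norm at most $\sqrt{rm}$. For adversarial Lipschitz exp-concave losses, in the worst case over the dimension, the minimax regret per task is of order
$$\min\Big\{\sqrt T,\ (rT)^{1/3}+(rb/m)^{1/4}\sqrt T\Big\}.$$
The lower bound holds for the squared loss. For fixed $r$ and $m\ge bT^{2/3}$, the exponent thus falls from $1/2$ to $1/3$. For classification with margin $\gamma$, the optimal number of mistakes per task is of order $\min\{\gamma^{-2},\ \sqrt r/\gamma+\sqrt{rb/m}\,\gamma^{-2}\}$. Both rates are attained up to constants by deterministic polynomial-time algorithms. If all tasks act at once but draw independent i.i.d. data, the regret bound for $b=1$ still holds in expectation, with $\log_2T$ synchronizations.

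## 1 Introduction

Multi-task learning seeks to reduce the cost of each task by learning related tasks together. A standard model of relatedness is that the matrix $W=[w^1,\dots,w^m]\in\mathbb R^{d\times m}$ of task parameters has rank at most $r$. Its usual convex relaxation is
$$\mathcal K=\{W:\ \|W\|_*\le\sqrt{rm},\ \ \|w^i\|\le1\text{ for all }i\},\qquad 1\le r\le m. \tag{1}$$
This set contains every matrix of rank at most $r$ with columns in the unit ball.

Yang and Li (2020) study nuclear-norm coupling for distributed tasks. They give a regret bound of order $m\sqrt T$ over $T$ simultaneous rounds and argue that low rank makes the regret small. However, $m$ copies of online gradient descent that never communicate also have regret $O(m\sqrt T)$. This leaves open whether the coupling helps on worst-case data, and how the answer depends on synchronization.

Other analyses obtain gains from properties of the instances. Matrix Perceptrons and matrix mirror descent gain when the instance matrices have small spectral norm (Cavallanti et al. 2010; Kakade et al. 2012). Statistical bounds use a small covariance norm (Maurer and Pontil 2013), eigenvalue decay (Yousefi et al. 2018) or a well-behaved random design (Boursier et al. 2022). Aliakbarpour et al. (2024) give distribution-free sample bounds for a shared subspace, without an efficient algorithm. Efficient methods are known for other structures, such as a few recurring predictors (Herbster et al. 2020) or shared coordinates (Bairaktari et al. 2023). Closest to our rates is trace-norm matrix completion, where the instances are basis vectors and the complexity $\sqrt m\,\|W\|_*$ appears (Hazan et al. 2012; Shamir and Shalev-Shwartz 2014).

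We allow arbitrary bounded instances. Our contributions are as follows.

1. For Lipschitz exp-concave losses, we give a deterministic polynomial-time algorithm that plays in $\mathcal K$ and has regret $O((rT)^{1/3}+(rb/m)^{1/4}\sqrt T)$ per task, where at most $b$ tasks act at once (Theorem 1). We know of no earlier dimension-free worst-case bound in which the nuclear norm improves the exponent of $T$.
2. For data separable with margin $\gamma$, the same method makes $O(\sqrt r/\gamma+\sqrt{rb/m}\,\gamma^{-2})$ mistakes per task. Separate Perceptrons make up to $\gamma^{-2}$ (Theorem 2).
3. For simultaneous tasks with independent i.i.d. data from arbitrary distributions, we obtain the regret bound for $b=1$ in expectation, with logarithmically many synchronizations (Theorem 3).
4. We prove that, together with the classical bounds $\sqrt T$ and $\gamma^{-2}$, the rates in items 1 and 2 are optimal up to constants for all $m,r,b,T,\gamma$ (Theorem 4). For exactly low-rank tasks, an efficient learner with a better exponent of $1/\gamma$ would polynomially improve the known guarantees for halfspaces under adversarial label noise (Proposition 5).

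## 2 Algorithm

In round $t$ the learner holds $W_t\in\mathcal K$. An adversary who sees $W_t$ chooses a nonempty set $S_t$ of at most $b$ tasks, where $1\le b\le m$, and a loss $f_t^i$ for each $i\in S_t$. The game ends after $N=\sum_t|S_t|=mT$ losses, with $T\ge1$ an integer. The regret against $U\in\mathcal K$ is
$$\mathrm{Reg}(U)=\sum_t\sum_{i\in S_t}\big(f_t^i(w_t^i)-f_t^i(u^i)\big).$$
The case $b=1$ is fully asynchronous. The case $b=m$ includes the simultaneous rounds of Yang and Li. Throughout, we write
$$\theta=rb/m.$$

For the regret bounds we assume that each loss $f$ is differentiable and satisfies the following for all $u,w$ in the unit ball.

- **Lipschitz continuity:** $\|\nabla f(w)\|\le\beta$.
- **Curvature:** $f(u)\ge f(w)+\langle\nabla f(w),u-w\rangle+\kappa\langle\nabla f(w),u-w\rangle^2$, with $\kappa>0$.

Every $\beta$-Lipschitz, $\alpha$-exp-concave loss has $\kappa=\frac14\min\{\alpha,1/(8\beta)\}$ (Hazan et al. 2007, Lemma 3). This covers the logistic and squared losses, which are not strongly convex in $w$. The loss $(\langle w,x\rangle-y)^2$ with $\|x\|,|y|\le1$ has $\beta=4$ and $\kappa=1/16$.

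### 2.1 A Shared Covariance

A *state* $\Theta=(V,\Sigma_1,\dots,\Sigma_m,K)$ gives each task an ellipsoid with center $v^i\in\mathbb R^d$ and shape $\Sigma_i\succ0$. The $d\times d$ matrix $K$ is shared.

Call $(V,K)$ *admissible* if $K\succeq I$ and there is a symmetric $m\times m$ matrix $C\succeq V^\top K^{-1}V$ such that, in every row of $C$, the $b$ largest squared entries sum to at most $m^2/b$. For $b=1$ the second condition says that $v^{i\top}K^{-1}v^i\le m$ for all $i$. The regularizer is
$$\Psi(\Theta)=\sum_{i=1}^m\Big[v^{i\top}K^{-1}v^i+\operatorname{tr}(K^{-1}\Sigma_i)-\ln\det\Sigma_i-d\Big]+2m\operatorname{tr}(K-I)-m\ln\det K. \tag{2}$$

Coupling tasks through $v^\top K^{-1}v$ is due to Argyriou et al. (2008). Each bracket equals twice the divergence of $\mathcal N(v^i,\Sigma_i)$ from $\mathcal N(0,K)$, minus $\ln\det K$. Such divergences appear in the Gaussian comparison argument of Kakade and Ng (2004). In (2), enlarging $K$ in a direction makes that direction cheap for all tasks, while $\Sigma_i$ records what task $i$ has learned on its own.

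**Lemma 1.**

(i) *The admissible pairs form a convex set. Each satisfies $\|K^{-1/2}V_S\|_2^2\le m$ for every set $S$ of at most $b$ columns.*

(ii) *$\Psi\ge0$.*

(iii) *For $U\in\mathcal K$ and $\varepsilon>0$ there is a $K$ such that $(U/\varepsilon,K)$ is admissible and*
$$\Psi(U/\varepsilon,I,\dots,I,K)\le m\Big(\frac{3\sqrt r}{\varepsilon}+\frac{2\sqrt\theta}{\varepsilon^2}\Big). \tag{3}$$
*If $U$ has rank at most $r$, then $\sqrt\theta$ may be replaced by $\theta$.*

*Proof.* (i) By the Schur complement, $C\succeq V^\top K^{-1}V$ is a linear matrix inequality in $(V,K,C)$. The row conditions are convex in $C$. Also $\|V_S^\top K^{-1}V_S\|_2\le\|C_{SS}\|_F\le m$.

(ii) Let $\chi(x)=x-1-\ln x\ge0$. Then
$$\Psi=\sum_i\Big[v^{i\top}K^{-1}v^i+\operatorname{tr}\chi(K^{-1/2}\Sigma_iK^{-1/2})\Big]+2m\operatorname{tr}\chi(K). \tag{4}$$

(iii) When every $\Sigma_i=I$ and $K\succeq I$, we have $\Psi\le\operatorname{tr}C+2m\operatorname{tr}(K-I)$. Take
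$$K=I+\mu(UU^\top)^{1/2},\qquad C=\frac{(U^\top U)^{1/2}}{\mu\varepsilon^2},\qquad \mu=\frac1{\varepsilon\sqrt m}+\frac{\sqrt b}{m\varepsilon^2}.$$
Each singular value $\sigma$ of $U$ satisfies $\sigma^2/(1+\mu\sigma)\le\sigma/\mu$, so $C\succeq U^\top K^{-1}U/\varepsilon^2$. Row $i$ of $C$ has norm $\|u^i\|/(\mu\varepsilon^2)\le m/\sqrt b$. The pair is therefore admissible. Moreover $\Psi\le\sqrt{rm}\,\big(1/(\mu\varepsilon^2)+2m\mu\big)$, which gives (3).

If $U$ has rank at most $r$, let $P$ project onto its column space and take
$$K=I+\mu P,\qquad C=\frac{U^\top U}{\mu\varepsilon^2},\qquad\mu=\frac1{\varepsilon\sqrt r}+\frac b{m\varepsilon^2}.$$
The entries of $C$ are at most $m/b$ in absolute value, so the pair is admissible. Now $\Psi\le m/(\mu\varepsilon^2)+2m\mu r\le m(3\sqrt r/\varepsilon+2\theta/\varepsilon^2)$. ∎

### 2.2 Stability of the Minimizer

An observation on task $i$ is encoded by a vector $a$ and a *data term* $\ell(p,s)$, where $p=\langle v^i,a\rangle$ and $s=\sqrt{a^\top\Sigma_ia}$. We use two kinds:
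$$\text{(Q)}\quad \ell(p,s)=(p-p_0)^2+s^2,\qquad\qquad \text{(H)}\quad \ell(p,s)=\begin{cases}0&p\ge s,\\+\infty&p<s.\end{cases}$$
Here $p_0\in\mathbb R$ is fixed by the observation. Type (Q) is a Gaussian average of the quadratic surrogates of Hazan et al. (2007) and van Erven and Koolen (2016). Type (H) is the constraint of confidence-weighted learning (Crammer et al. 2008).

Fix a convex set $\mathcal V\subseteq\mathbb R^{d\times m}$. An *objective* $F$ is $\Psi$ plus finitely many data terms, with value $+\infty$ unless $V\in\mathcal V$ and $(V,K)$ is admissible. Write $F^*=\inf F$.

The next lemma is the main step. Moving a center by the width of its ellipsoid costs a constant, even when $K$ moves too. As in the method of inscribed ellipsoids (Tarasov et al. 1988), the proof merges two ellipsoids into a larger one. Here the enlargement has a cost, which we charge to the curvature of the shared terms.

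**Lemma 2.** *Let $F$ be an objective and let $\Theta,\Theta'$ be states of finite value. Let $|S|\le b$, and let $a^i\in\mathbb R^d$ for $i\in S$. Put*
$$q_i=\min\Big\{1,\ \frac{\langle v'^i-v^i,a^i\rangle^2}{a^{i\top}\Sigma_i'a^i}\Big\},$$
*with $q_i=0$ if $a^i=0$. Then*
$$F(\Theta)+F(\Theta')\ge2F^*+\frac18\sum_{i\in S}q_i.$$

*Proof.* We construct a state $\hat\Theta$ whose value is at most the average of $F(\Theta)$ and $F(\Theta')$, minus $\frac1{16}\sum_iq_i$.

*Construction.* Let $\bar V$ and $\bar K$ be the midpoints, and put $\delta^i=(v'^i-v^i)/2$ and $H=(K'-K)/2$. Simultaneous diagonalization of $\Sigma_i$ and $\Sigma_i'$ gives an invertible $L_i$ and a diagonal $E_i$ with $\|E_i\|_2<1$ such that
$$\Sigma_i=L_i(I-E_i)^2L_i^\top,\qquad \Sigma_i'=L_i(I+E_i)^2L_i^\top.$$
Let $\hat\Theta=(\bar V,\hat\Sigma_1,\dots,\hat\Sigma_m,\bar K)$, where
$$\hat\Sigma_i=\begin{cases}L_i\big(I-\tfrac13E_i^2\big)L_i^\top+\tfrac13\delta^i\delta^{i\top}&i\in S,\\ L_iL_i^\top&i\notin S.\end{cases}$$
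By convexity, $\bar V\in\mathcal V$ and $(\bar V,\bar K)$ is admissible.

*Data terms.* Consider a data term of task $i$ with vector $a$. Let its arguments at the three states be $(p,s)$, $(p',s')$ and $(\bar p,\hat s)$, and put $\Delta=(p'-p)/2$. The triangle and Cauchy–Schwarz inequalities give
$$\|L_i^\top a\|\le\frac{s+s'}2,\qquad a^\top L_i(I-E_i^2)L_i^\top a\le ss'.$$
The matrix $\hat\Sigma_i$ is a convex combination of $L_iL_i^\top$ and $L_i(I-E_i^2)L_i^\top+\delta^i\delta^{i\top}$. Hence
$$\hat s^2\le\max\Big\{\Big(\frac{s+s'}2\Big)^2,\ ss'+\Delta^2\Big\}.$$
For type (Q), the right side is at most $(s^2+s'^2)/2+\Delta^2$, and $(\bar p-p_0)^2+\Delta^2$ is the average of $(p-p_0)^2$ and $(p'-p_0)^2$. For type (H), we have $p\ge s\ge0$, $p'\ge s'\ge0$ and $pp'+\Delta^2=\bar p^2$, so $\hat s\le\bar p$. In both cases the term at $\hat\Theta$ is at most its average.

*Shared terms.* Write $\|z\|_{K^{-1}}^2=z^\top K^{-1}z$. Put
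$$G=\bar K^{-1/2}H\bar K^{-1/2},\qquad\zeta^i=\bar K^{-1}\bar v^i,\qquad\phi^i=\delta^i-H\zeta^i.$$
Apply the identity $\|v\|^2_{K^{-1}}=2\langle\zeta,v\rangle-\zeta^\top K\zeta+\|v-K\zeta\|_{K^{-1}}^2$ at both states, with $\zeta=\zeta^i$. Averaging and using the convexity of the matrix inverse gives
$$\tfrac12\|v^i\|_{K^{-1}}^2+\tfrac12\|v'^i\|_{K'^{-1}}^2-\|\bar v^i\|_{\bar K^{-1}}^2=\tfrac12\|\phi^i\|_{K^{-1}}^2+\tfrac12\|\phi^i\|_{K'^{-1}}^2\ge\|\phi^i\|_{\bar K^{-1}}^2. \tag{5}$$
The term $-m\ln\det\bar K$ lies below its average by
$$-\frac m2\ln\det(I-G^2)\ge\frac m2\|G\|_F^2. \tag{6}$$
The term $2m\operatorname{tr}(K-I)$ is affine.

By the joint convexity in (5), applied to the columns of $L_i(I\pm E_i)$, the quantity $\operatorname{tr}(\bar K^{-1}L_iL_i^\top)$ is at most the average of $\operatorname{tr}(K^{-1}\Sigma_i)$ and $\operatorname{tr}(K'^{-1}\Sigma_i')$. So the terms $\operatorname{tr}(\bar K^{-1}\hat\Sigma_i)$ exceed their averages by a total of at most $\frac13\sum_{i\in S}\|\delta^i\|^2_{\bar K^{-1}}$. Since $\delta^i=\phi^i+H\zeta^i$ and $(x+y)^2\le3x^2+\frac32y^2$,
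$$\frac13\sum_{i\in S}\|\delta^i\|_{\bar K^{-1}}^2\le\sum_{i\in S}\|\phi^i\|_{\bar K^{-1}}^2+\frac12\|G\bar K^{-1/2}\bar V_S\|_F^2\le\sum_{i\in S}\|\phi^i\|_{\bar K^{-1}}^2+\frac m2\|G\|_F^2.$$
The last step is Lemma 1(i). The savings (5) and (6) cover this excess.

*Volumes.* It remains to bound $\Gamma_i=\ln\det\hat\Sigma_i-\frac12\ln\det\Sigma_i-\frac12\ln\det\Sigma_i'$ from below. For $i\notin S$ we have $\Gamma_i=-\ln\det(I-E_i^2)\ge0$.

For $i\in S$, put $M=L_i(I-\frac13E_i^2)L_i^\top$ and $\lambda=\|E_i\|_2$. Then
$$\Gamma_i=\ln\frac{\det(I-E_i^2/3)}{\det(I-E_i^2)}+\ln\Big(1+\tfrac13\delta^{i\top}M^{-1}\delta^i\Big).$$
The first term is at least $\frac23\lambda^2$, because $\ln\frac{1-x/3}{1-x}\ge\frac23x$ on $[0,1)$. Next, $(1-\lambda)^2M\preceq\Sigma_i'$, so Cauchy–Schwarz gives $\delta^{i\top}M^{-1}\delta^i\ge(1-\lambda)^2q_i/4$. Using $\ln(1+x)\ge\frac{12}{13}x$ on $[0,\frac1{12}]$ and $q_i\le1$, we obtain
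$$\Gamma_i\ge q_i\Big(\frac23\lambda^2+\frac{(1-\lambda)^2}{13}\Big)\ge\frac{q_i}{3/2+13}\ge\frac{q_i}{16}.$$
Adding the three parts and using $F(\hat\Theta)\ge F^*$ proves the lemma. ∎

## 3 Distributed Learning

A server stores the objective, and each task runs on its own worker. An active worker downloads its current column and uploads at most one vector, so each loss costs $O(d)$ communicated numbers.

---

**Algorithm 1.** Coupled ellipsoids

**Initialize** $F_0=\Psi$, restricted to admissible states with $V\in\mathcal V$.

- *Regret mode:* $\mathcal V=\mathcal K/\varepsilon$ and $\xi=1/(3N)$.
- *Classification mode:* $\mathcal V=\mathbb R^{d\times m}$ and $\xi=1/72$.

**For** $t=1,2,\dots$

1. The server finds a state $\Theta_t$ with $F_{t-1}(\Theta_t)\le F_{t-1}^*+\xi$.
2. Each worker $i\in S_t$ acts as follows.
   - *Regret mode:* play $w_t^i=\varepsilon v_t^i$. Return a term (Q) with $a=\frac23\kappa\varepsilon\nabla f_t^i(w_t^i)$ and $p_0=\langle v_t^i,a\rangle-\frac13$.
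   - *Classification mode:* predict $\operatorname{sign}\langle v_t^i,x_t^i\rangle$. If $y_t^i\langle v_t^i,x_t^i\rangle\le0$, return a term (H) with $a=y_t^ix_t^i$.
3. The server adds the returned terms to $F_{t-1}$ to form $F_t$.

---

**Theorem 1.** *Let the losses be $\beta$-Lipschitz with curvature $\kappa$. Run Algorithm 1 in regret mode with*
$$\varepsilon=\max\big\{(\sqrt r/T')^{1/3},\ (\sqrt\theta/T')^{1/4}\big\},\qquad T'=\kappa^2\beta^2T.$$
*Then $W_t\in\mathcal K$ in every round, and for every $U\in\mathcal K$,*
$$\mathrm{Reg}(U)\le8m\Big(\frac{r\beta^2T}{\kappa}\Big)^{1/3}+6\beta m\Big(\frac{rb}m\Big)^{1/4}\sqrt T+\frac1\kappa.$$

*Proof.* Fix a round $t$ and a state $\Theta'$ of finite value. Apply Lemma 2 to $\Theta_t$, $\Theta'$ and the vectors returned in this round:
$$F_{t-1}(\Theta')\ge F_{t-1}^*-\xi+\frac18\sum_{i\in S_t}q_i. \tag{7}$$
At $\Theta'$, the new term of task $i$ equals $(z+\frac13)^2+s^2$, where $z=\langle v'^i-v_t^i,a\rangle$ and $s^2=a^\top\Sigma_i'a$. We claim that
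$$\Big(z+\frac13\Big)^2+s^2+\frac{q_i}8\ge\frac19.$$
This is clear if $a=0$ or $q_i=1$. Otherwise $q_i=z^2/s^2$, and $s^2+z^2/(8s^2)\ge|z|/\sqrt2\ge\frac23|z|$, which proves the claim.

Hence $F_t^*\ge F_{t-1}^*-\xi+|S_t|/9$. There are at most $N$ rounds and $F_0^*\ge0$. So the final objective is at least $N/9-1/3$ everywhere.

Now evaluate it at the state of Lemma 1(iii). Put $\rho_t^i=\langle\nabla f_t^i(w_t^i),w_t^i-u^i\rangle$. The corresponding data term equals
$$\Big(\frac13-\frac23\kappa\rho_t^i\Big)^2+\|a\|^2\le\frac19-\frac{4\kappa}9\big(\rho_t^i-\kappa(\rho_t^i)^2\big)+\frac49\kappa^2\beta^2\varepsilon^2.$$
By curvature, $\rho_t^i-\kappa(\rho_t^i)^2\ge f_t^i(w_t^i)-f_t^i(u^i)$. Summing and using (3),
$$\kappa\,\mathrm{Reg}(U)\le m\Big(\frac{27\sqrt r}{4\varepsilon}+\frac{9\sqrt\theta}{2\varepsilon^2}+T'\varepsilon^2\Big)+1.$$
Our choice of $\varepsilon$ gives $\sqrt r/\varepsilon\le(rT')^{1/3}$ and $\sqrt\theta/\varepsilon^2\le\theta^{1/4}\sqrt{T'}$. The term $T'\varepsilon^2$ is at most the sum of these two bounds. The theorem follows. ∎

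**Theorem 2.** *Suppose that $\|x_t^i\|\le1$ and $y_t^i\in\{\pm1\}$, and that some $U\in\mathcal K$ satisfies $y_t^i\langle u^i,x_t^i\rangle\ge\gamma>0$ on all examples. On a sequence of any length, Algorithm 1 in classification mode makes at most*
$$\frac{27m\sqrt r}{\gamma}+\frac{18\sqrt{rbm}}{\gamma^2}$$
*mistakes. If $U$ has rank at most $r$, the second term may be replaced by $18rb/\gamma^2$.*

*Proof.* The state of Lemma 1(iii) with $\varepsilon=\gamma$ satisfies every constraint (H). So $F_t^*$ never exceeds the right side of (3).

Suppose that $n\ge1$ workers return a term in round $t$. Each returned vector is nonzero, by the margin condition, and satisfies $\langle v_t^i,a\rangle\le0$. Any $\Theta'$ with $F_t(\Theta')<\infty$ has $\langle v'^i,a\rangle\ge\sqrt{a^\top\Sigma_i'a}$, so $q_i=1$ for these $n$ tasks. Lemma 2 gives $F_t^*\ge F_{t-1}^*-\xi+n/8\ge F_{t-1}^*+n/9$. The number of mistakes is therefore at most nine times (3). ∎

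**Remark 1.** Classification mode uses neither $r$ nor $\gamma$ in its objective. In regret mode, replacing $\sqrt\theta$ by $\theta$ in the choice of $\varepsilon$ changes $(rb/m)^{1/4}$ to $(rb/m)^{1/2}$ against comparators of rank at most $r$.

**Running time.** Put $Z_i=\Sigma_i^{1/2}$. Step 1 is a convex program in $(V,Z_1,\dots,Z_m,K,C)$, because $\operatorname{tr}(Z_iK^{-1}Z_i)$, $-2\ln\det Z_i$ and $\|Z_ia\|$ are convex. By (4) and $\chi(x)\ge x/2-1$, the sublevel set $\{F\le\Lambda\}$ has radius polynomial in $\Lambda,d,m$.

For a strictly feasible point, take $K=2I$ and $C=I/2$. In regret mode take $V=0$ and $Z_i=I$. In classification mode take $V=U/(2\sqrt m)$ and $Z_i=\gamma I/(4\sqrt m)$. A ball of inverse-polynomial radius around this point is feasible and has polynomially bounded objective.

The ellipsoid method (Grötschel et al. 1988) needs only that such a ball exists. It carries out Step 1 in a number of arithmetic operations polynomial in $d$, $m$, the number of data terms and the logarithms of the numerical parameters. In classification mode it uses a lower bound on $\gamma$, which enters only through its logarithm. This is much more server work than the leading singular vector computed by Yang and Li.

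Table 1 compares the worst-case guarantees.

| Method | Exp-concave regret per task | Mistakes per task |
|---|---|---|
| Separate gradient descent or Perceptrons | $\sqrt T$ | $\gamma^{-2}$ |
| Yang and Li (2020), simultaneous rounds | $\sqrt T$ | not analyzed |
| Algorithm 1 | $(rT)^{1/3}+\theta^{1/4}\sqrt T$ | $\sqrt r/\gamma+\sqrt\theta/\gamma^2$ |

*Table 1. Dimension-free bounds, up to constants, with $\theta=rb/m$.*

## 4 Simultaneous Rounds with Infrequent Communication

When all tasks act at once, an adversary can show them the same example, and Theorem 4 below shows that coupling then gains nothing. Independent data remove this obstacle.

**Theorem 3.** *Suppose that all $m$ tasks act in each of $T$ rounds. Let the losses be mutually independent, $\beta$-Lipschitz and of curvature $\kappa$, with those of task $i$ drawn from an arbitrary fixed distribution. There is a randomized polynomial-time algorithm that plays in $\mathcal K$, synchronizes at most $\log_2T$ times, and satisfies*
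$$\mathbb E\,\mathrm{Reg}(U)=O\Big(m(rT)^{1/3}+m(r/m)^{1/4}\sqrt T\Big)$$
*for every fixed $U\in\mathcal K$. The constant depends only on $\beta$ and $\kappa$.*

*Proof.* Play $0$ in the first two rounds, at a cost of $O(\beta m)$. After each round $n=2,4,8,\dots$ with $n<T$, the workers upload their data.

The server runs a fresh copy of Algorithm 1 with $b=1$ for $mn/2$ steps. At each step it picks a uniformly random task and feeds the next unused loss of that task. If all $n$ losses of the task have been used, it feeds the zero loss. The workers play the average iterate $\bar W\in\mathcal K$ for the next $n$ rounds.

Let $\mathcal L(W)$ be the expected loss averaged over the tasks. It suffices to treat a minimizer $U$ of $\mathcal L$ on $\mathcal K$. At any step, the chosen task is exhausted with probability at most
$$\Pr[\mathrm{Bin}(mn/2,1/m)\ge n]\le e^{-n/6}.$$
Otherwise its loss is a fresh draw. Loss differences on the unit ball are at most $2\beta$. Let $B_n$ be the bound of Theorem 1 for $b=1$ and $T=n/2$. Convexity gives
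$$\mathbb E\,\mathcal L(\bar W)-\mathcal L(U)\le\frac{2B_n}{mn}+2\beta e^{-n/6}.$$
The epoch therefore contributes at most $2B_n+2\beta mn\,e^{-n/6}$. Summing over powers of two proves the bound. ∎

**Remark 2.** The proof also gives a distribution-free batch result. With $n$ examples per task and $m\ge n^{2/3}$ tasks, the expected excess risk over $\mathcal K$ is $O(r^{1/3}n^{-2/3})$.

## 5 Lower Bounds

### 5.1 Optimality over the Nuclear-Norm Ball

The following bounds apply to all randomized learners, including those that predict outside $\mathcal K$ or use unlimited time. The adversary is oblivious.

**Theorem 4.** *Let $1\le r,b\le m$, $T\ge1$ and $0<\gamma\le1$. In sufficiently large dimension, the following hold.*

(i) *For the squared loss with $\|x\|\le1$ and $y\in\{\pm1\}$, every learner can be forced to have expected regret at least*
$$\frac m{24}\min\big\{\sqrt T,\ (rT)^{1/3}+\theta^{1/4}\sqrt T\big\}.$$

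(ii) *In the setting of Theorem 2, with $U\in\mathcal K$, every learner can be forced to make at least*
$$\frac m{16}\min\big\{\gamma^{-2},\ \sqrt r/\gamma+\sqrt\theta/\gamma^2\big\}$$
*mistakes in expectation.*

(iii) *In the setting of Theorem 3, squared losses can force expected regret at least $\frac m8\min\{\sqrt T,(rT)^{1/3}\}$.*

*Proof.* Form $g$ disjoint groups of $h\le b$ tasks, and work in $\mathbb R^k$. A *cell* is a pair of a group and a coordinate. Give each cell an independent uniform sign $\sigma$. Let $U$ have entry $\varepsilon\sigma$ in that coordinate for all tasks of that group, and zero columns for unused tasks. Its rank is at most $\min\{g,k\}$, so
$$\|u^i\|^2\le k\varepsilon^2,\qquad\|U\|_*^2\le\min\{g,k\}\,ghk\,\varepsilon^2.$$
We use two designs.

- **Design A:** $g=m$ and $h=1$. Then $U\in\mathcal K$ if $k\varepsilon^2\le1$ and $k^2\varepsilon^2\le r$.
- **Design B:** $h=b$ and $g=\lfloor\min\{m/b,\sqrt{rm/b}\}\rfloor\ge1$. Then $U\in\mathcal K$ if $k\varepsilon^2\le1$. Moreover $gb\ge\frac m2\min\{1,\sqrt\theta\}$.

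A *visit* to a cell activates its group. All tasks of the group receive the cell's basis vector and one common label.

(i) Visit each cell $n$ times, with independent labels of mean $\varepsilon\sigma$, where $\varepsilon^2=1/(2n)$. A prediction $\hat y$ has expected regret $\mathbb E(\hat y-\varepsilon\sigma)^2$.

Suppose that the cell has had $j$ earlier visits, and let $P_\pm$ be the laws of their labels given $\sigma=\pm1$. Other cells carry no information about $\sigma$. Hence the expected posterior variance of $\sigma$ is
$$\sum\frac{2P_+P_-}{P_++P_-}\ge\Big(\sum\sqrt{P_+P_-}\Big)^2=(1-\varepsilon^2)^j\ge1-j\varepsilon^2, \tag{8}$$
where the sums run over label sequences and the first step is Cauchy–Schwarz. Each loss thus contributes at least $\varepsilon^2/2$, and the total is at least $ghk/4$.

Put $T_1=N/(gh)\ge1$. For an integer $1\le k\le\sqrt{T_1}$, take $n=\lfloor T_1/k\rfloor$, and fill the remaining rounds with $x=0$. Then $\varepsilon^2\le k/T_1$, so $k\varepsilon^2\le1$.

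In Design A we have $T_1=T$. Take $k=\lfloor\min\{\sqrt T,(rT)^{1/3}\}\rfloor$, so that $k^2\varepsilon^2\le r$. The regret is at least $\frac m8\min\{\sqrt T,(rT)^{1/3}\}$.

In Design B take $k=\lfloor\sqrt{T_1}\rfloor$. The regret is at least $\frac18\sqrt{gbN}\ge\frac m{12}\min\{1,\theta^{1/4}\}\sqrt T$. The larger of the two bounds gives (i).

(ii) Set $\varepsilon=\gamma$ and visit each cell once, with label $\sigma$. The expected number of mistakes is $ghk/2$. Design A with $k=\lfloor\min\{\gamma^{-2},\sqrt r/\gamma\}\rfloor$ gives at least $\frac m4\min\{\gamma^{-2},\sqrt r/\gamma\}$. Design B with $k=\lfloor\gamma^{-2}\rfloor$ gives at least $\frac m8\min\{1,\sqrt\theta\}\gamma^{-2}$. Again take the larger.

(iii) Use Design A with $k$ as in (i) and $\varepsilon^2=k/(2T)$. In each round, every task visits a uniformly random one of its own cells. The number $j$ in (8) has mean at most $T/k$, so each loss again contributes at least $\varepsilon^2/2$. The total is at least $mk/4$, and some fixed choice of the signs attains this average. ∎

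**Remark 3.** Curvature is necessary for any gain. When $d=1$, the set $\mathcal K$ is the cube $[-1,1]^m$. Linear losses with independent random signs then force regret $\Omega(m\sqrt T)$, even for $r=b=1$. So the order $m\sqrt T$ in Yang and Li (2020) is the right one for general convex losses, and by Theorem 4 also for adversarial simultaneous rounds.

### 5.2 Exact Rank and Adversarial Noise

The hard matrices above need not have rank $r$, so a non-convex method might do better on exactly low-rank tasks. We show that an efficient method of this kind would have consequences for learning a single halfspace with adversarial label noise. For that problem, the best polynomial-time approximation ratio we know of is $O(1/(\gamma\sqrt{\log(1/\gamma)}))$ (Long and Servedio 2011; Birnbaum and Shalev-Shwartz 2012). Efficient kernel methods cannot improve its exponent (Daniely et al. 2014).

**Proposition 5.** *Fix $0<\nu<1$ and $c\ge1$. Suppose that a deterministic polynomial-time learner, with $b=1$, makes at most $r^c(m\gamma^{-\nu}+\gamma^{-c})$ mistakes whenever the data have margin $\gamma$ under a matrix with at most $r$ distinct columns in the unit ball.*

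*Then the following can be done in time $\mathrm{poly}(d,1/\gamma,1/\eta)$. Given $\gamma\le\frac12$, $\eta>0$ and i.i.d. examples in the unit ball with $\Pr[y\langle u,x\rangle<\gamma]\le\eta$ for some unit vector $u$, output with probability at least $2/3$ a classifier of error $\eta\,\gamma^{-\nu}\,\mathrm{polylog}(1/\gamma)$.*

*Proof.* Choose an integer $r=O(\log(1/\gamma))$ such that $2^r\ge8m$, where $\gamma'=\gamma/\sqrt r$ and $m=\lceil\gamma'^{-c}\rceil$. Put $k=\lceil16r^c\gamma'^{-\nu}\rceil$. At margin $\gamma'$, the assumed mistake bound is at most $mk/8$.

*A weak learner.* Consider a distribution with margin error at most $1/(2k)$. Give each of $m$ tasks $k$ examples of the form $(\sigma z,\sigma)$. Here $\sigma$ is a fresh uniform sign, $z=(z_1,\dots,z_r)/\sqrt r$, and the $z_j$ are fresh copies of $yx$.

Placing $u$ in block $j$ separates a given task with margin $\gamma'$ with probability at least $1/2$, independently over $j$. With probability at least $7/8$, every task is therefore separated by one of these $r$ vectors. So the learner errs at a uniformly random step with probability at most $1/4$. Its prediction rule $H$ at that step satisfies $\mathbb E[H(z)-H(-z)]\ge1$.

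Choose $j$ uniformly, and put
$$h(x)=H\big((z_1,\dots,z_{j-1},x,-z_{j+1},\dots,-z_r)/\sqrt r\big),\qquad \psi(x)=\tfrac12\big(h(x)-h(-x)\big).$$
The function $\psi$ is odd and takes values in $[-1,1]$. Telescoping over $j$ gives $\mathbb E[y\psi(x)]\ge1/(2r)$. Hence the random function $\psi$ has correlation at least $1/(4r)$ with probability at least $1/(4r)$. On a finite weighted sample, we can repeat until this holds.

*Boosting.* Put $\rho=4k\eta$. We may assume $\rho<1/2$. A large enough sample has margin error at most $2\eta$ with high probability. Every reweighting with weights at most $1/\rho$ times uniform then has margin error at most $1/(2k)$.

SmoothBoost (Servedio 2003) uses only such reweightings, and reaches training error $\rho$ after $\mathrm{poly}(r,1/\rho)$ weak hypotheses. Its output is determined by $\mathrm{poly}(1/\gamma,1/\eta)$ sample points and bits, whatever the sample size. A union bound over these descriptions gives true error $O(\rho)$ for a sample of polynomial size. ∎

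## 6 Conclusion

We have determined, up to constants, the dimension-free minimax rates of nuclear-norm online multi-task learning for Lipschitz exp-concave losses and for separable classification. For fixed $r$, and with enough tasks relative to the number that act at once, coupling reduces the regret per task from $\sqrt T$ to $T^{1/3}$ and the mistakes per task from $\gamma^{-2}$ to $\gamma^{-1}$. One convex program attains both rates.

Two questions remain open. The first is whether these rates can be reached with nearly linear server time. The second is whether Theorem 3 extends to random instances with adversarial labels.
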